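# OVERLAPS BETWEEN THE EIGENVECTORS OF LARGE-DIMENSIONAL SAMPLE COVARIANCE AND SAMPLE CORRELATION MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do the sample covariance matrix and the sample correlation matrix of the same data have the same eigenvectors when the population variances are all equal? We answer this question for a $p\times n$ data matrix with i.i.d. real entries of mean zero, unit variance and subexponential tails, where $p/n\to\rho\in(0,\infty)\setminus\{1\}$. At the edges of the spectrum the eigenvectors agree asymptotically. In the bulk they neither agree nor become orthogonal. Suppose that the entries have a smooth density, and choose an index at random from a short window at the point $1+\rho-2\sqrt\rho\cos\theta$ of the spectrum. We prove that the squared inner products between the two eigenbases near this index converge in distribution to a random doubly stochastic matrix on $\mathbb Z$ with positive entries. The limit is the overlap matrix of Dyson's Brownian motion, started from the $\mathrm{Sine}_1$ process and run for the time $\operatorname{Var}(x_{11}^2)\sin^2\theta/\pi^2$. The same model gives the joint limit of the eigenvalue gaps of the two matrices. We apply the result to principal component analysis.

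*MSC2020 subject classifications.* Primary 60B20; secondary 62H25.

*Key words and phrases.* Sample correlation matrix, eigenvector overlap, Dyson Brownian motion, principal component analysis.

## 1. Introduction

Principal component analysis can be based on the sample covariance matrix or on the sample correlation matrix. Let $X=(x_{ij})$ be a $p\times n$ matrix of independent and identically distributed (i.i.d.) real variables with mean 0 and variance 1. The two matrices are

$$S=\frac1nXX^T,\qquad \widehat R=D^{-1/2}SD^{-1/2},\qquad\text{where } D=\operatorname{Diag}(S).$$

Let $\lambda_1\le\dots\le\lambda_p$ and $\hat\lambda_1\le\dots\le\hat\lambda_p$ be their eigenvalues, with orthonormal eigenvectors $u_j$ and $\hat u_j$. Write $S=U\Lambda U^T$.

DEFINITION 1.1. The *overlap matrix* of $S$ and $\widehat R$ is $(\langle u_i,\hat u_j\rangle^2)_{i,j=1}^p$.

Yin and Ma (2022) measured the effect of the normalization by projecting each eigenbasis on a nonrandom vector. In this paper the two bases are projected on each other.

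A rough calculation suggests what to expect. Put $\Delta=D-I=\operatorname{diag}(d_1,\dots,d_p)$ and $\nu=\operatorname{Var}(x_{11}^2)$. Each $d_i$ has variance $\nu/n$, so the norm of $\widehat R-S$ is about $\sqrt n$ times the eigenvalue spacing in the bulk. Classical perturbation bounds then give no information. However, $\widehat R-S\approx-(\Delta S+S\Delta)/2$, and $u_k^T\Delta u_l$ should have variance close to $\nu/(np)$ for $k\ne l$. In the eigenbasis of $S$, the entries of the perturbation therefore have exactly the order of the spacing. This is why a nontrivial limit can appear.

We use the following notation. The letters $C,c$ denote positive constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_q$ for the Schatten $q$-norm. Let $J_L=\{-L,\dots,L\}$.

For a symmetric matrix $A$ indexed by a finite interval of integers, we label the eigenvalues $\mu_b(A)$ in increasing order by *that same interval*. A corresponding unit eigenvector $w_b(A)$ is regarded as an element of $\ell^2(\mathbb Z)$. The restriction of $A$ to $J_L\times J_L$ is $A^{[L]}$.

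Section 2 reviews earlier work. Section 3 states the theorems, Section 4 gives the application, and Section 5 contains the proofs. One moment computation is placed in the Appendix.

## 2. Existing results and new contributions

### 2.1. Background and existing results

If $p/n\to\rho$, the empirical spectral distribution of $S$ tends to the Marčenko–Pastur (M–P) law. Its continuous part has edges $\lambda_\pm=(1\pm\sqrt\rho)^2$ and density

$$\varrho(\xi)=\frac{\sin\theta}{\pi\sqrt\rho\,\xi},\qquad \xi=1+\rho-2\sqrt\rho\cos\theta,\quad 0<\theta<\pi.\tag{1}$$

Jiang (2004) showed that $\widehat R$ has the same limit, and El Karoui (2009) treated general populations. The Tracy–Widom law for $\widehat R$ is due to Bao, Pan and Zhou (2012) and Pillai and Yin (2012).

For eigenvectors, Silverstein (1990) and Bai, Miao and Pan (2007) studied the spectral measure of $S$ at a nonrandom unit vector. Yin and Ma (2022) considered the corresponding central limit theorem for $\widehat R$. In the present model, the correction caused by the normalization is proportional to the sum of the fourth powers of the coordinates of that vector, and so it vanishes for delocalized vectors. Morales-Jimenez et al. (2021) compared the two matrices at spiked eigenvalues. None of these results describes the overlap of individual bulk eigenvectors.

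Overlaps have been studied for other pairs of matrices. Cipolloni et al. (2024) proved that the bulk eigenvectors of two deterministic deformations of a Wigner matrix become orthogonal once the traceless part of their difference has large Hilbert–Schmidt norm. Our pair lies at the boundary of that regime, since $\|\widehat R-S\|_2$ is of order one. Sensitivity to resampling is treated by Bordenave, Lugosi and Zhivotovskiy (2020) and by Zhu and Kunisky (2026).

Our limiting model goes back to Dyson (1962). Simons and Altshuler (1993) predicted that the response of a spectrum to a perturbation on the scale of its spacing is universal. Allez, Bun and Bouchaud (2014) analyzed mean overlaps under additive Gaussian noise, including on this scale. Barbe, De Bruyne and Allez (2025) obtained microscopic limits for the overlaps of consecutive minors.

### 2.2. Our contributions

(1) For entries with a smooth density and subexponential tails, we find the local limit of the overlap matrix at a randomly chosen bulk index, jointly with the gaps of both spectra. The law of the entries enters only through the fourth moment. To our knowledge, the result is new even for Gaussian data.

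(2) We construct the limit and show that each of its entries has an atomless law with support $[0,1]$.

(3) Without assuming a density, we show that any fixed number of extreme eigenvectors is asymptotically unchanged.

There are two difficulties. First, the perturbation is a function of $S$, so it brings no independent randomness. We find the randomness in the eigenvectors of $S$, which can be rotated within a window of $n^c$ indices at a negligible cost in total variation. Second, the perturbation couples all $p$ eigenvectors, and its second-order series is not absolutely convergent in the limit. We remove the distant indices one scale at a time.

## 3. Main theorems

Let $\rho_n=p/n$, and let $\gamma_j$ be the $j/p$-quantile of the M–P law with ratio $\rho_n$. We use the following assumptions.

**(C1)** [*Tails*] The $x_{ij}$ are i.i.d. and real, with a law not depending on $n$. They have mean 0 and variance 1, and $\mathrm P(|x_{11}|>t)\le c^{-1}\exp(-t^c)$ for some $c>0$ and all $t>0$.

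**(C2)** [*Smoothness*] $x_{11}$ has a continuously differentiable density $f$ with $\int_{\{f>0\}}|f'/f|^4f<\infty$.

**(C3)** [*Dimensions*] $\rho_n\to\rho\in(0,\infty)\setminus\{1\}$.

**(C4)** [*Bulk index*] The angle $\theta\in(0,\pi)$ is fixed and $\xi$ is given by (1). The index $k$ is independent of $X$ and uniform on $\mathcal K_n=\{j:|\gamma_j-\xi|\le\delta_n\}$, where $\delta_n\to0$ and $\delta_n\ge n^{-1+c_0}$ for some $c_0>0$.

We first describe the limit. Let $\dots<\omega_{-1}<\omega_0=0<\omega_1<\cdots$ be the $\mathrm{Sine}_1$ process of intensity one under its Palm measure. This is the bulk of the Gaussian orthogonal ensemble, seen from a typical eigenvalue. Let $\Gamma=(\Gamma_{ab})_{a,b\in\mathbb Z}$ be a symmetric array, independent of $\omega$, whose entries $\Gamma_{ab}\sim N(0,1+\delta_{ab})$, $a\le b$, are independent. For $\tau>0$ define

$$H_L^\tau=\big(\omega_a\delta_{ab}+\sqrt\tau\,\Gamma_{ab}\big)_{a,b\in J_L}.$$

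This is Dyson's matrix Brownian motion at time $\tau$, started from $2L+1$ points of $\omega$.

THEOREM 3.1 (The limiting overlap matrix). *For every $\tau>0$ and $a,b\in\mathbb Z$, the limits*

$$\Omega^\tau_{ab}=\lim_{L\to\infty}w_b(H_L^\tau)(a)^2,\qquad \omega_b^\tau=\lim_{L\to\infty}\big(\mu_b(H_L^\tau)-\mu_0(H_L^\tau)\big)$$

*exist in probability. Moreover:*

(i) *Almost surely, every row and every column of $\Omega^\tau$ sums to one.*

(ii) *The law of each $\Omega^\tau_{ab}$ has no atoms and has support $[0,1]$.*

(iii) *In probability, $\Omega_{00}^\tau\to1$ as $\tau\to0$, and $\Omega^\tau_{00}\to0$ as $\tau\to\infty$.*

The next theorem is the main result.

THEOREM 3.2 (Bulk eigenvectors). *Assume* (C1)–(C4). *Put $N=p\varrho(\xi)$ and*

$$\tau=\frac{\operatorname{Var}(x_{11}^2)}{\pi^2}\,\sin^2\theta.\tag{2}$$

*Then, in the sense of finite-dimensional distributions,*

$$\Big(N(\lambda_{k+a}-\lambda_k),\ N(\hat\lambda_{k+b}-\hat\lambda_k),\ \langle u_{k+a},\hat u_{k+b}\rangle^2\Big)_{a,b\in\mathbb Z}\ \xrightarrow{d}\ \big(\omega_a,\ \omega_b^\tau,\ \Omega_{ab}^\tau\big)_{a,b\in\mathbb Z}.$$

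REMARK 3.1. By Theorem 3.1(i), all but an arbitrarily small part of $\hat u_k$ is carried by a bounded number of neighbors of $u_k$. By Theorem 3.1(ii), the limiting angle between the lines through $u_k$ and $\hat u_k$ is random and lies strictly between $0$ and $\pi/2$.

REMARK 3.2. Given $\theta$, the time (2) depends neither on $\rho$ nor on the third moment. In the notation of Yin and Ma (2022), $\operatorname{Var}(x_{11}^2)=\nu_4+\alpha$. For Gaussian data, $\tau=2\sin^2\theta/\pi^2$.

The time (2) vanishes at both edges, which suggests the following theorem.

THEOREM 3.3 (Extreme eigenvectors). *Assume* (C1) *and* (C3), *and fix an integer $l\ge1$. For $j=p+1-l$ and for $j=(p-n)_++l$, we have $\langle u_j,\hat u_j\rangle^2\to1$ in probability.*

REMARK 3.3. Theorem 3.2 is not proved here for discrete entries or for a single nonrandom index. The density is needed in Section 5.3.3, and the average over $k$ is needed in Section 5.3.1.

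## 4. An application in principal component analysis

In our model the population covariance and correlation matrices coincide, and all sample variances tend to one uniformly. One might therefore expect standardization to leave the sample principal components unchanged. The next theorem shows what happens to a component chosen at random.

THEOREM 4.1. *Assume* (C1)–(C3), *and let $j$ be uniform on $\{(p-n)_++1,\dots,p\}$ and independent of $X$. For each fixed $a\in\mathbb Z$ and $t\in[0,1]$,*

$$\mathrm P\big(\langle u_{j+a},\hat u_j\rangle^2\le t\big)\to\int_0^\pi\mathrm P\big(\Omega_{a0}^{\tau(\theta)}\le t\big)\,\frac{2(1\vee\rho)\sin^2\theta}{\pi(1+\rho-2\sqrt\rho\cos\theta)}\,d\theta,$$

*where $\tau(\theta)$ is given by* (2), *and $u_i=0$ for $i\notin\{1,\dots,p\}$. The limiting law has no atoms and has support $[0,1]$.*

Taking $a=0$, the expected average of $\langle u_j,\hat u_j\rangle^2$ tends to a constant in $(0,1)$ that depends only on $\rho$ and the kurtosis. Taking $a=1$, a positive expected fraction of the standardized components is almost parallel to the *next* unstandardized one. The leading components are unaffected, by Theorem 3.3.

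## 5. Proof of the main theorems

Section 5.1 collects the lemmas. Sections 5.2–5.5 prove the four theorems in order.

### 5.1. Notation and primary lemmas

An event has *overwhelming probability* if its complement has probability $O(n^{-m})$ for every $m$. We write $\zeta\prec\zeta'$ if, for every $\varepsilon>0$, $|\zeta|\le n^\varepsilon\zeta'$ with overwhelming probability, uniformly in the nonrandom parameters. We write "w.h.p." for "with probability tending to one".

Let $G(z)=(S-z)^{-1}$ and $\underline G(z)=(X^TX/n-z)^{-1}$. Let $s_n$ and $\underline s_n$ be the Stieltjes transforms of the M–P law with ratio $\rho_n$ and of its companion. The matrix

$$\mathcal G(z)=\begin{pmatrix}-zI_p&X/\sqrt n\\X^T/\sqrt n&-I_n\end{pmatrix}^{-1}$$

has diagonal blocks $G(z)$ and $z\underline G(z)$. For an arbitrarily small fixed $c>0$, set

$$\mathcal D=\{z:\lambda_-/2\le\Re z\le2\lambda_+,\ n^{-1+c}\le|\Im z|\le1\}.$$

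The first lemma lists known facts about $S$. Part (a) is the anisotropic local law of Knowles and Yin (2017). Parts (b) and (c) are in Theorems 3.1 and 3.3 and Corollary 1.2 of Pillai and Yin (2014). Part (d) is their Theorem 1.5 combined with the Gaussian case, for which see Forrester (2010) and Jacquot and Valkó (2011).

LEMMA 5.1. *Assume* (C1) *and* (C3).

(a) *For $z\in\mathcal D$ and nonrandom unit vectors $q,q'$, we have $q^T(\mathcal G(z)-\Pi(z))q'\prec(n|\Im z|)^{-1/2}$, where $\Pi(z)=s_n(z)I_p\oplus z\underline s_n(z)I_n$ is bounded.*

(b) *For $j>(p-n)_+$, we have $\|u_j\|_\infty\prec n^{-1/2}$ and $\lambda_j-\gamma_j\prec n^{-2/3}\tilde\jmath^{\,-1/3}$ (rigidity), where $\tilde\jmath=\min\{j-(p-n)_+,\,p+1-j\}$.*

(c) *At either edge, any fixed number of extreme nonzero eigenvalues, centered and scaled by $n^{2/3}$, converges jointly in law to almost surely distinct points.*

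(d) *Let $\xi,\delta_n$ be as in* (C4), *and let $\xi'$ be independent of $X$ and uniform on $[\xi-\delta_n,\xi+\delta_n]$. Then the point process $\{N(\lambda_j-\xi')\}_j$ converges to the stationary $\mathrm{Sine}_1$ process, both in law and in the sense of correlation functions.*

Standard moment bounds give $\|\Delta\|\prec n^{-1/2}$. Since $\|S\|\le C$ with overwhelming probability,

$$\big\|\widehat R-S+\tfrac12(\Delta S+S\Delta)\big\|\prec n^{-1}.\tag{3}$$

The second lemma handles the dependence between $\Delta$ and $S$. It is proved in the Appendix.

LEMMA 5.2. *Assume* (C1) *and* (C3). *Let $n^{-1+c}\le\eta\le1$ and $\Psi=(n\eta)^{-1/2}$. Let $z_1,\dots,z_4\in\mathcal D$ satisfy $|\Im z_t|\ge\eta$, and write $G_t=G(z_t)$. Then:*

(a) $\mathrm E\operatorname{tr}(\Delta G_1\Delta G_2\Delta G_3\Delta G_4)\prec\Psi^2$.

(b) $\mathrm E\,|\operatorname{tr}(\Delta G_1\Delta G_2)-\rho_n\nu\,s_n(z_1)s_n(z_2)|\prec\Psi$.

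(c) *Under* (C2), *let $\phi(x)=-f'(x)/f(x)-x$ and $\Phi=(\phi(x_{ij}))$. Then $\mathrm E\operatorname{tr}(G_1\Phi\,\underline G(z_2)\Phi^T)\prec n^2$.*

We mostly apply it through the functions

$$q_{t,\eta}(\lambda)=\sum_{j\ge0:\,2^j\eta\le1}\Im\frac1{\lambda-t-\mathrm i2^j\eta}\ \ge\ \frac{c}{|\lambda-t|\vee\eta},\tag{4}$$

where the inequality holds for $\lambda,t$ in a bounded set. The sum has $O(\log n)$ terms. Hence, if $q$ is one such function or a sum of two, with $t+\mathrm i\eta\in\mathcal D$, then

$$\mathrm E\|q(S)^{1/2}\Delta q(S)^{1/2}\|_4^4\prec(n\eta)^{-1},\qquad\mathrm E\|q(S)^{1/2}\Delta q(S)^{1/2}\|_2^2\prec1.\tag{5}$$

The third lemma is a deterministic perturbation bound. Write $|w-w'|_\pm=\min(|w-w'|,|w+w'|)$.

LEMMA 5.3. *Let $Y=\operatorname{diag}(y_a)$ have nondecreasing entries, let $\ell>0$, and put $T=\operatorname{diag}(|y_a|\vee\ell)$. Let $A=Y+B$ and $A'=A+Z$ be symmetric, with*

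$$\|T^{-1/2}BT^{-1/2}\|\le1/4,\qquad\|T^{-1/2}ZT^{-1/2}\|\le\epsilon\le1/4.$$

*If $|y_b|\le\ell$, then:*

(a) *$|\mu_b(A)|\le2\ell$ and $|T^{1/2}w_b(A)|^2\le20\ell$, and the same bounds hold for $A'$.*

(b) *$|\mu_b(A')-\mu_b(A)|\le20\epsilon\ell$.*

(c) *If all other eigenvalues of $A$ are at distance at least $g\in(0,\ell]$ from $\mu_b(A)$, then $|w_b(A')-w_b(A)|_\pm\le C\epsilon\ell/g$.*

PROOF. Let $A_t=A+tZ$ for $0\le t\le1$. Then $Y-T/2\le A_t\le Y+T/2$, and both diagonal bounds have nondecreasing entries. The min–max principle gives $|\mu_b(A_t)-y_b|\le\ell/2$.

Put $\mathcal R_t=(A_t-\mathrm i\ell)^{-1}$. Since $|y_a-\mathrm i\ell|\ge T_{aa}$, a Neumann series gives $\|T^{1/2}\mathcal R_tT^{1/2}\|\le2$, and therefore $\|T^{1/2}\mathcal R_t\|\le2\ell^{-1/2}$. Any unit eigenvector $w$ for $\mu_b(A_t)$ satisfies $w=(\mu_b(A_t)-\mathrm i\ell)\mathcal R_tw$, so $|T^{1/2}w|^2\le20\ell$. This proves (a).

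The function $t\mapsto\mu_b(A_t)$ is continuous and piecewise analytic, with derivative $w^TZw$ for such an eigenvector. This proves (b).

For (c), write $\mu=\mu_b(A)$, $\mu'=\mu_b(A')$ and $w'=w_b(A')$. By (a) and (b),

$$|\mathcal R_0(A-\mu)w'|\le|\mathcal R_0Zw'|+|\mu'-\mu|/\ell\le29\epsilon.$$

For $a\ne b$ we have $|\mu_a(A)-\mu|/|\mu_a(A)-\mathrm i\ell|\ge g/(4\ell)$. Thus the component of $w'$ orthogonal to $w_b(A)$ has norm at most $116\epsilon\ell/g$. □

The fourth lemma concerns randomly rotated matrices. Part (c) is known; see Meckes and Meckes (2020) for quantitative results of this kind.

LEMMA 5.4. *Let $B_0$ be a nonrandom symmetric $m\times m$ matrix with trace zero, where $m\ge5$. Let $B=O^TB_0O$ with $O$ Haar orthogonal, and put $\beta=\|B_0\|_2^2/m^2$.*

(a) *$\mathrm EB_{ab}^4\le C\beta^2$ for all $a,b$.*

(b) *For every diagonal matrix $Q\ge0$,*

$$\mathrm E\operatorname{tr}(QB)^4\le C\beta^2(\operatorname{tr}Q^2)(\operatorname{tr}Q)^2+Cm^{-4}\|B_0\|_4^4(\operatorname{tr}Q)^4.$$

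(c) *If $m\to\infty$, $\beta\to\tau$ and $\|B_0\|_4/m\to0$, then every principal submatrix of $B$ of fixed size converges in law to a principal submatrix of $\sqrt\tau\,\Gamma$ of that size.*

PROOF. Let $g$ be a standard Gaussian vector in $\mathbb R^m$. Its length and direction are independent, so

$$\mathrm EB_{aa}^4=\mathrm E(g^TB_0g)^4/\mathrm E|g|^8\le C\beta^2.$$

Polarization gives (a) for $a\ne b$.

For distinct $a,b,c,d$, the number $e=\mathrm EB_{ab}B_{bc}B_{cd}B_{da}$ does not depend on the indices. Expanding $\operatorname{tr}B^4=\|B_0\|_4^4$ and using (a), we get

$$|e|\le Cm^{-4}\big(\|B_0\|_4^4+m^3\beta^2\big)\le Cm^{-4}\|B_0\|_4^4.$$

Now expand $\operatorname{tr}(QB)^4$, and use (a) on the terms with a repeated index. This gives (b).

For (c), $r$ columns of $O$ have the law of $Z(Z^TZ)^{-1/2}$, where $Z$ is an $m\times r$ standard Gaussian matrix, and $Z^TZ/m\to I_r$. Let $\beta_i$ be the eigenvalues of $B_0$. Then $Z^TB_0Z/m$ has the law of $\sum_i(\beta_i/m)(g_ig_i^T-I_r)$, with independent standard Gaussian vectors $g_i\in\mathbb R^r$. Lyapunov's theorem completes the proof. □

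The last lemma removes distant indices by a Schur complement. We will iterate it, in the spirit of the Feshbach renormalization of Bach, Fröhlich and Sigal (1998).

Fix an integer $K\ge1$. For $0<\kappa<1$, call a nondecreasing sequence $(y_a)$ *$\kappa$-regular* if

$$y_0=0,\qquad|y_a|\ge\kappa|a|\ \text{ for all }a,\qquad|y_{\pm(K+1)}|\le1/\kappa.$$

For real $\ell\ge1$, put $T_\ell=\operatorname{diag}(|a|\vee\ell)$ and $\|B\|_{(\ell)}=\|T_\ell^{-1/2}BT_\ell^{-1/2}\|_4$. Also define

$$\operatorname{gap}(A)=1\wedge\min_{-K-1\le b\le K}\big(\mu_{b+1}(A)-\mu_b(A)\big).$$

From now on, constants may depend on $K$ and $\kappa$.

LEMMA 5.5. *Let $A=Y+B$ be indexed by a finite integer interval containing $J_L$. Suppose that $Y=\operatorname{diag}(y_a)$ is nonrandom and $\kappa$-regular, and that the law of the symmetric matrix $B$ is invariant under conjugation by orthogonal transformations of the coordinates in $J_L$. Put $\ell=L^{1/100}$. If $L\ge L_*(K,\kappa)$, then outside an event of probability at most*

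$$\mathrm P\big(\|B\|_{(L)}>L^{-1/5}\big)+\mathrm P\big(\|B^{[L]}\|_{(\ell)}>\kappa/4\big)+L^{-1/10},\tag{6}$$

*there is a real number $\sigma$ such that*

$$\max_{|b|\le K+1}|\mu_b(A)+\sigma-\mu_b(A^{[L]})|\le CL^{-1/10},\qquad\max_{|b|\le K}|w_b(A)-w_b(A^{[L]})|_\pm\le\frac{CL^{-1/10}}{\operatorname{gap}(A^{[L]})}.\tag{7}$$

PROOF. Split the indices into $J_L$ and its complement, and write

$$A=\begin{pmatrix}A^{[L]}&F\\F^T&A_{\rm o}\end{pmatrix},\qquad A_{\rm o}=Y_{\rm o}+B_{\rm o},\qquad T_{\rm o}=\operatorname{diag}(|a|)_{a\notin J_L}.$$

We work on the event $\mathcal E=\{\|B\|_{(L)}\le L^{-1/5}\}$.

*The outer block.* For large $L$ and $0\le t\le1$, a Neumann series gives

$$\|T_{\rm o}^{1/2}(Y_{\rm o}+tB_{\rm o})^{-1}T_{\rm o}^{1/2}\|\le2/\kappa.$$

So $A_{\rm o}$ has the same inertia as $Y_{\rm o}$, and it has no eigenvalue in $(-\kappa L/2,\kappa L/2)$. We also have $\|FT_{\rm o}^{-1/2}\|_4\le L^{3/10}$. With $\Xi=FA_{\rm o}^{-1}F^T$ and $\sigma=\operatorname{tr}\Xi/(2L+1)$, it follows that

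$$\|A_{\rm o}^{-1}F^T\|\le CL^{-1/5},\qquad\|\Xi\|_2\le CL^{3/5},\qquad|\sigma|\le CL^{1/10}.\tag{8}$$

*The matrix $\Xi$ is nearly scalar.* Since $T_L$ is constant on $J_L$, a rotation $O$ of these coordinates preserves $\mathcal E$. It also preserves $A_{\rm o}$, and it sends $\Xi$ to $O^T\Xi O$. Lemma 5.4(a) and (8) give $\mathrm E[(\Xi-\sigma I)_{ab}^2;\mathcal E]\le CL^{-4/5}$. Therefore

$$\mathrm E\big[\|T_\ell^{-1/2}(\Xi-\sigma I)T_\ell^{-1/2}\|_2^2;\mathcal E\big]\le CL^{-4/5}\log^2L.$$

After discarding an event of probability at most $L^{-1/10}$, this norm is at most $L^{-1/3}$. We also discard the second event in (6).

Since $|y_a|\vee\ell\ge\kappa(|a|\vee\ell)$, Lemma 5.3 applies to $A^{[L]}$ and $A'=A^{[L]}-\Xi+\sigma I$, with $\epsilon=L^{-1/3}/\kappa$. It gives

$$|\mu_b(A')|\le2\ell,\qquad|\mu_b(A')-\mu_b(A^{[L]})|\le CL^{-3/10},\qquad|w_b(A')-w_b(A^{[L]})|_\pm\le\frac{CL^{-3/10}}{\operatorname{gap}(A^{[L]})},\tag{9}$$

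for the same ranges of $b$ as in (7).

*Decoupling.* We have

$$\widetilde A:=P^TAP=(A'-\sigma I)\oplus A_{\rm o},\qquad P=\begin{pmatrix}I&0\\-A_{\rm o}^{-1}F^T&I\end{pmatrix},\qquad\|P-I\|\le CL^{-1/5}.$$

For $|b|\le K+1$, the number $\mu_b(A')-\sigma=O(L^{1/10})$ lies in the spectral gap of $A_{\rm o}$. The number of negative eigenvalues of $A_{\rm o}$ equals the number of indices $a<-L$. Hence the labels agree, that is, $\mu_b(\widetilde A)=\mu_b(A')-\sigma$.

Ostrowski's theorem (Horn and Johnson (2013), Theorem 4.5.9) gives $\mu_b(A)=\mu_b(\widetilde A)(1+O(L^{-1/5}))$. Together with (9), this proves the first bound in (7).

For the second bound we may assume $\operatorname{gap}(A^{[L]})\ge L^{-1/10}$, since otherwise it is trivial. Then $\operatorname{gap}(\widetilde A)\ge\operatorname{gap}(A^{[L]})/2$. The vector $\tilde w=P^{-1}w_b(A)$ is within $CL^{-1/5}$ of $w_b(A)$, and $\widetilde A\tilde w=\mu_b(A)P^TP\tilde w$. Thus $|(\widetilde A-\mu_b(\widetilde A))\tilde w|\le CL^{-1/10}$. It follows that $|\tilde w-w_b(A')|_\pm\le CL^{-1/10}/\operatorname{gap}(A^{[L]})$, and (9) finishes the proof. □

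The iteration takes the following form. Let $L=L_0<L_1<\dots<L_r$ satisfy $L_{j+1}\ge L_j^2$. Suppose that (7) holds for each pair $(A^{[L_{j+1}]},A^{[L_j]})$ and for $(A,A^{[L_r]})$. Suppose also that $\operatorname{gap}(A^{[L]})>L^{-1/20}$. The total change in each gap is at most $C\sum_jL_j^{-1/10}\le CL^{-1/10}$, so for large $L$ every matrix in the chain has gap at least $L^{-1/20}/2$. Summing (7), we obtain

$$\begin{gathered}\operatorname{gap}(A)\ge L^{-1/20}/2,\\ \max_{|b|\le K}\Big(|w_b(A)-w_b(A^{[L]})|_\pm+\big|(\mu_b-\mu_0)(A)-(\mu_b-\mu_0)(A^{[L]})\big|\Big)\le CL^{-1/20}.\end{gathered}\tag{10}$$

### 5.2. Proof of Theorem 3.1

The gaps of $\omega$ form a stationary sequence of positive variables. By the ergodic theorem, the probability that $\omega$ is $\kappa$-regular tends to one as $\kappa\to0$. In Sections 5.2.1 and 5.2.2 we condition on a $\kappa$-regular $\omega$.

Only terms with a repeated index contribute to $\mathrm E\operatorname{tr}(T_\ell^{-1}\Gamma^{[L']})^4$. Hence

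$$\mathrm E\|\Gamma^{[L']}\|_{(\ell)}^4\le C\ell^{-1}\log^2L',\qquad1\le\ell\le L',\quad L'\ge2.\tag{11}$$

#### 5.2.1. Gaps

We first show that

$$\mathrm P\big(\operatorname{gap}(H_L^\tau)\le L^{-1/20}\big)\to0\qquad\text{as }L\to\infty.\tag{12}$$

We use the inequality of Minami (1996); see also Graf and Vaghi (2007). It concerns a fixed symmetric matrix plus a diagonal matrix with i.i.d. entries whose density is bounded by $C_0$. For such a matrix $H$ and $\Im z>0$, each principal $2\times2$ minor of $\Im(H-z)^{-1}$ has expectation at most $\pi^2C_0^2$.

Put $\ell=L^{1/100}$, $g=L^{-1/20}$ and $r=\lceil80\ell/\kappa\rceil$. By (11), $\|\sqrt\tau\,\Gamma^{[L]}\|_{(\ell)}\le\kappa/4$ with probability tending to one. In that case Lemma 5.3(a) shows, for $|b|\le K+1$, that $|\mu_b|\le2\ell$ and that $w_b$ has squared norm at most $1/4$ outside $J_r$.

Suppose that two of these eigenvalues are within $g$ of each other. Then both are within $g$ of some $t\in g\mathbb Z$ with $|t|\le3\ell$. The restriction of $\Im(H_L^\tau-t-\mathrm ig)^{-1}$ to $J_r$ then has two eigenvalues of size at least $1/(4g)$. So its principal $2\times2$ minors sum to at least $1/(16g^2)$. By Minami's inequality and a union bound over $t$, this has probability at most $C(\ell/g)r^2g^2\le CL^{-1/50}$. This proves (12).

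#### 5.2.2. Existence of the limit

Given $L'>L$, use the scales $L_j=L^{2^j}$ that are smaller than $L'$. By (11), the bound (6) at scale $L_j$ is at most $CL_j^{-1/200}$. Therefore (10) holds for $A=H_{L'}^\tau$, except with probability at most

$$CL^{-1/200}+\mathrm P\big(\operatorname{gap}(H_L^\tau)\le L^{-1/20}\big).\tag{13}$$

This is uniform in $L'$. By (12), the differences $\mu_b-\mu_0$ are Cauchy in probability. So are the vectors $w_b(H_L^\tau)$, in the unit sphere of $\ell^2(\mathbb Z)$ modulo sign. Denote the limiting unit vectors by $w_b^\tau$. This proves that the limits exist and that the columns of $\Omega^\tau$ sum to one.

For $\tau\le1$, the constants in (10) and (13) do not depend on $\tau$. For fixed $L$, $H_L^\tau\to\operatorname{diag}(\omega_a)$ as $\tau\to0$. Letting $\tau\to0$, then $L\to\infty$, and then $\kappa\to0$ proves the first half of (iii).

#### 5.2.3. The remaining properties

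Fix an integer $r>|a|$, and let $O$ be an independent Haar rotation of the coordinates in $J_r$. Put

$$\Gamma'=O^T\Gamma O+\tau^{-1/2}\big(O^T\operatorname{diag}(\omega)O-\operatorname{diag}(\omega)\big).$$

Given $(\omega,O)$, this is a copy of $\Gamma$ shifted in finitely many entries. Thus the laws of $(\omega,\Gamma')$ and $(\omega,\Gamma)$ are equivalent, and their total variation distance tends to zero as $\tau\to\infty$.

Replacing $\Gamma$ by $\Gamma'$ replaces $H_L^\tau$ by $O^TH_L^\tau O$ for $L\ge r$, and hence replaces $w_b^\tau$ by $O^Tw_b^\tau$. Let $m_r=\sum_{|i|\le r}\Omega_{ib}^\tau$. Then the law of $(\Omega_{ab}^\tau,m_r)$ is equivalent to that of $(m_r\zeta,m_r)$, where $\zeta\sim\mathrm{Beta}(1/2,r)$ is independent of $m_r$. Since $m_r\to1$ as $r\to\infty$, (ii) follows. We also get

$$\limsup_{\tau\to\infty}\mathrm E\,\Omega_{00}^\tau\le\mathrm E\,\zeta=\frac1{2r+1}$$

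for every $r$, which completes (iii).

For the row sums we use Theorem 3.2, whose proof does not rely on them. Every $\tau>0$ arises in (2), because a mixture of two centered Gaussian laws can have arbitrarily large kurtosis. Shifting $k$ by a fixed integer changes its law by $o(1)$ in total variation. Hence $\mathrm E\,\Omega_{ab}^\tau=\mathrm E\,\Omega_{a-b,0}^\tau$, and so $\mathrm E\sum_b\Omega_{ab}^\tau=1$. Fatou's lemma gives $\sum_b\Omega_{ab}^\tau\le1$, and (i) follows. □

### 5.3. Proof of Theorem 3.2

We index all matrices in the eigenbasis of $S$ by $a=j-k$, and set

$$y_a=N(\lambda_{k+a}-\lambda_k),\qquad Y=\operatorname{diag}(y_a),\qquad B=NU^T(\widehat R-S)U,\qquad A=Y+B.$$

Then $\mu_b(A)=N(\hat\lambda_{k+b}-\lambda_k)$ and $w_b(A)(a)=\langle u_{k+a},\hat u_{k+b}\rangle$.

Let $M=\lfloor n^{c_1}\rfloor$, where $c_1=\min(c_0/2,1/10)$. By rigidity, with overwhelming probability,

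$$|\lambda_{k+a}-\gamma_k|\le C(|a|\vee M)/n\ \text{ for all }a,\qquad|y_a|\ge c|a|\ \text{ for }|a|\ge M.\tag{14}$$

The proof has four steps.

- Step 1: The sequence $y$ converges to $\omega$ and is regular.
- Step 2: The entries of $B^{[M]}$ have mean square close to $\tau$.
- Step 3: The matrix $B$ may be conjugated by a Haar rotation of $J_M$ while $Y$ is kept fixed.
- Step 4: Lemma 5.5 reduces the rotated matrix to a corner of fixed size, which is asymptotically $H_L^\tau$.

In Steps 2 and 3 we condition on $k$. All estimates there are uniform in $k\in\mathcal K_n$.

#### 5.3.1. The eigenvalues of $S$

Let $h$ be a bounded continuous function on $\mathbb R^{J_L}$. With $\xi'$ as in Lemma 5.1(d), consider

$$\sum_j\mathbf 1\{0\le N(\lambda_j-\xi')\le1\}\,h\big((N(\lambda_{j+a}-\lambda_j))_{a\in J_L}\big).$$

This functional of the point process is almost surely continuous at the limit, and its second moment is bounded. By the definition of the Palm measure, its mean tends to $\mathrm Eh((\omega_a)_{a\in J_L})$.

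On the other hand, integrate over $\xi'$ first, and use rigidity and $|\mathcal K_n|\sim2\delta_nN$. The same mean then equals $\mathrm Eh((y_a)_{a\in J_L})+o(1)$. Thus $y\to\omega$ in finite-dimensional distributions.

Let $\mathcal B$ be the set of indices $j$ within distance $M$ of $\mathcal K_n$ for which $N(\lambda_{j+1}-\lambda_j)<2\kappa$. Since $M=o(|\mathcal K_n|)$,

$$\mathrm E|\mathcal B|\le\big(\mathrm P(\omega_1\le2\kappa)+o(1)\big)|\mathcal K_n|.$$

By the maximal inequality on $\mathbb Z$, there are at most $4|\mathcal B|$ indices $j$ for which $\mathcal B$ occupies more than half of some interval $[j,j+a)$ or $[j-a,j)$. If $k$ is not one of these indices, then $|y_a|\ge\kappa|a|$ for all $|a|\le M$. Together with (14) and the tightness of $y_{\pm(K+1)}$, this gives

$$\lim_{\kappa\to0}\ \limsup_{n\to\infty}\ \mathrm P(y\text{ is not }\kappa\text{-regular})=0.\tag{15}$$

#### 5.3.2. The size of the perturbation

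Let $\bar b=\operatorname{tr}B^{[M]}/(2M+1)$ and $\bar B=B-\bar bI$. We claim that

$$\|\bar B\|_{(M)}\le M^{-1/5}\ \text{ w.h.p.},\qquad\frac{\|\bar B^{[M]}\|_2^2}{(2M+1)^2}\xrightarrow{P}\tau.\tag{16}$$

Put $W=U^T\Delta U$. By (3),

$$B=-\tfrac N2(\Lambda W+W\Lambda)+B',\qquad\|B'\|\prec1.\tag{17}$$

Let $\mathcal I=[\gamma_{k-M},\gamma_{k+M}]$ and $\eta_0=\sqrt M/n$. Then $|\mathcal I|\sim2M/N$. Below, $\varepsilon>0$ is small compared with $c_1$.

*The sum of squares.* Define

$$\chi(\lambda)=\frac1\pi\int_{\mathcal I}\Im\frac1{\lambda-t-\mathrm i\eta_0}\,dt,\qquad\chi_a=\chi(\lambda_{k+a}),\qquad\iota_a=\mathbf 1\{|a|\le M\}.$$

Uniformly for $t\in\mathcal I$, we have $\Im s_n(t+\mathrm i\eta_0)\to\pi\varrho(\xi)$. So Lemma 5.2(b) gives

$$\sum_{a,b}\chi_a\chi_bW_{ab}^2=\operatorname{tr}(\chi(S)\Delta)^2=\big(\rho\nu\varrho(\xi)^2+o_P(1)\big)|\mathcal I|^2.\tag{18}$$

We now replace $\chi_a$ by $\iota_a$. The Poisson kernel satisfies

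$$|\chi(\lambda)-\mathbf 1_{\mathcal I}(\lambda)|\le\frac{C\eta_0}{\operatorname{dist}(\lambda,\partial\mathcal I)\vee\eta_0}.$$

By rigidity, $\iota_a\ne\mathbf 1_{\mathcal I}(\lambda_{k+a})$ only when $\lambda_{k+a}$ is within $\eta_0$ of $\partial\mathcal I$. Let $q=q_{\gamma_{k-M},\eta_0}+q_{\gamma_{k+M},\eta_0}$. By (4), w.h.p. and for all $a$,

$$|\iota_a-\chi_a|\le C\eta_0\,q(\lambda_{k+a}),\qquad\iota_a+\chi_a\le C|\mathcal I|\,q(\lambda_{k+a}).$$

Consequently,

$$\Big|\sum_{a,b}(\iota_a\iota_b-\chi_a\chi_b)W_{ab}^2\Big|\le\sum_{a,b}|\iota_a-\chi_a|(\iota_b+\chi_b)W_{ab}^2\le C\eta_0|\mathcal I|\operatorname{tr}(q(S)\Delta)^2.$$

By (5), the right side is $o_P(|\mathcal I|^2)$. Since $\lambda_{k+a}\to\xi$ uniformly for $a\in J_M$, equations (17), (18) and (1) yield

$$\frac{\|B^{[M]}\|_2^2}{(2M+1)^2}\xrightarrow{P}\rho\nu\xi^2\varrho(\xi)^2=\frac{\nu\sin^2\theta}{\pi^2}=\tau.\tag{19}$$

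*The trace.* By rigidity, $\int_{\mathcal I}\big(\Im(\lambda_{k+a}-t-\mathrm i\eta_0)^{-1}\big)^2dt\ge c/\eta_0$ for $a\in J_M$. Therefore, by Lemma 5.2(b),

$$\sum_{a\in J_M}W_{aa}^2\le C\eta_0\int_{\mathcal I}\operatorname{tr}\big(\Delta\,\Im G(t+\mathrm i\eta_0)\big)^2dt=O_P(M^{3/2}n^{-2}).$$

By (17) and the Cauchy–Schwarz inequality, $|\bar b|\le n^\varepsilon M^{1/4}$ w.h.p. Together with (19), this proves the second claim in (16).

*The weighted norm.* By (4) and (14), $T_M^{-1}\le Cn^{-1}q_{\gamma_k,M/n}(\Lambda)$. Then (5) gives $\|NW\|_{(M)}\le n^\varepsilon M^{-1/4}$ w.h.p. The matrix $\Lambda$ is bounded and commutes with $T_M$. Also, Hölder's inequality gives $\|Z\|_{(M)}\le CM^{-3/4}\|Z\|$ for every matrix $Z$. Applying this to $Z=B'-\bar bI$ proves the first claim in (16).

#### 5.3.3. Rotating a window of eigenvectors

This step uses the score $f'/f$. For an earlier use of the score in local spectral estimates, see Maltsev and Schlein (2011).

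Write $X=\sqrt n\sum_j\sqrt{\lambda_j}\,u_jv_j^T$, and give each pair $(u_j,v_j)$ an independent uniform sign. If $p>n$, choose the basis of the null space of $S$ uniformly. The triple $(\Lambda,U,V)$ then has density $f^\otimes(X)=\prod_{i,j}f(x_{ij})$ with respect to a measure $\mathfrak m$. This measure is the product of a measure in $\Lambda$ and the invariant measures on the frames $U$ and $V$.

Let $U_J,V_J,\Lambda_J$ be the parts with indices in $k+J_M$. For an orthogonal matrix $O$ on $J_M$, replace $(U_J,V_J)$ by $(U_JO,V_JO)$ and leave everything else unchanged. This map preserves $\mathfrak m$. We mark quantities computed from the new triple by a superscript $O$.

We claim that the laws of the two triples are at total variation distance $o(1)$, uniformly in $O$. A change of sign preserves the law exactly. So we may assume that $O=e^Z$, with $Z$ antisymmetric and $\|Z\|\le\pi$. Differentiating along $e^{tZ}$ and using the invariance of $\mathfrak m$, we get

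$$\int|f^\otimes(X^O)-f^\otimes(X)|\,d\mathfrak m\le\mathrm E\big|\operatorname{tr}\big((X+\Phi)^T\dot X\big)\big|,\qquad\dot X=\sqrt n\,U_J\big(Z\Lambda_J^{1/2}-\Lambda_J^{1/2}Z\big)V_J^T.\tag{20}$$

Here $\operatorname{tr}(X^T\dot X)=0$. Subtracting $\sqrt{\gamma_k}\,I$ from $\Lambda_J^{1/2}$ does not change the commutator, so $\|\dot X\|_2\le CM^{3/2}n^{-1/2}$ on the event (14).

Put $\eta=M/n$ and $z=\gamma_k+\mathrm i\eta$. On the same event, $U_JU_J^T\le C\eta\,\Im G(z)$ and $V_JV_J^T\le C\eta\,\Im\underline G(z)$. Hence

$$\|U_J^T\Phi V_J\|_2^2\le C\eta^2\operatorname{tr}\big(\Im G(z)\,\Phi\,\Im\underline G(z)\,\Phi^T\big).$$

By Lemma 5.2(c), the right side has expectation $\prec M^2$. The complement of (14) contributes a negligible amount to (20), by the Cauchy–Schwarz inequality. So (20) is $\prec M^{5/2}n^{-1/2}\le n^{-1/4}$, which proves the claim.

Next we compare $B^O$ with $O^TBO$, where $O$ is extended by the identity. The range of $S^O-S$ lies in that of $U_J$. By (14) and Lemma 5.1(b),

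$$\|S^O-S\|\prec M/n,\qquad\|D^O-D\|\prec M^2/n^2.$$

With $\Upsilon=D^{-1/2}-I$, we have $\widehat R-S=\Upsilon S+S\Upsilon+\Upsilon S\Upsilon$ and $\|\Upsilon\|\prec n^{-1/2}$. Since $U^O=UO$, it follows that, uniformly in $O$,

$$\|B^O-O^TBO\|=N\big\|(\widehat R^O-S^O)-(\widehat R-S)\big\|\prec M^2n^{-1}+Mn^{-1/2}\le2n^{-2/5}.\tag{21}$$

#### 5.3.4. Conclusion

Let $O$ be Haar distributed and independent of everything else. By Step 3, it suffices to prove the theorem with $A$ replaced by $A^O=Y+B^O$. Define

$$B^*=O^T\bar BO,\qquad A^*=Y+B^*.$$

By (21), $\|A^O-\bar bI-A^*\|\to0$ in probability.

Condition on $k$ and $(\Lambda,U,V)$, and assume that

$$y\text{ is }\kappa\text{-regular},\qquad\|\bar B\|_{(M)}\le M^{-1/5},\qquad\|\bar B^{[M]}\|_2^2\le2\tau(2M+1)^2.$$

By (15) and (16), the excluded event has arbitrarily small probability when $\kappa$ is small and $n$ is large.

Since $T_M$ is constant on $J_M$, we have $\|B^*\|_{(M)}\le M^{-1/5}$ and $\|\bar B^{[M]}\|_4\le M^{4/5}$. Lemma 5.4(b) gives

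$$\mathrm E_O\|B^{*[L']}\|_{(\ell)}^4\le C\big(\ell^{-1}+M^{-4/5}\big)\log^4L',\qquad1\le\ell\le L',\quad2\le L'\le M.\tag{22}$$

Fix a large $L$. Take the scales $L_j=L^{2^j}$ as long as they do not exceed $\sqrt M$, followed by $M$, and then the whole index set.

In a step with inner scale $L_j\le\sqrt M$, the outer scale is at most $L_j^4$, and $M^{-4/5}\le L_j^{-1}$. By (22), the bound (6) is then at most $CL_j^{-1/200}$. In the last step the first probability in (6) is zero, and the other two terms total at most $CM^{-1/200}$. Therefore, outside an event of conditional probability $CL^{-1/200}$, either $\operatorname{gap}(A^{*[L]})\le L^{-1/20}$ or (10) holds for $A^*$.

Now remove the conditioning. By Step 1, (16) and Lemma 5.4(c),

$$\big((y_a)_{a\in J_L},\,A^{*[L]}\big)\xrightarrow{d}\big((\omega_a)_{a\in J_L},\,H_L^\tau\big).$$

The matrix $H_L^\tau$ has simple spectrum almost surely, so the eigenvalues and the squared eigenvector entries converge jointly as well. Moreover,

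$$\limsup_{n\to\infty}\mathrm P\big(\operatorname{gap}(A^{*[L]})\le L^{-1/20}\big)\le\mathrm P\big(\operatorname{gap}(H_L^\tau)\le L^{-1/20}\big),$$

and the right side tends to zero by (12).

When (10) holds, $\operatorname{gap}(A^*)\ge L^{-1/20}/2$. Passing from $A^*$ to $A^O$ then changes $w_b$ (up to sign) and $\mu_b-\mu_0$ by $o_P(1)$ for $|b|\le K$. Let $n\to\infty$, then $L\to\infty$ using Section 5.2.2, and finally $\kappa\to0$. Since $K$ was arbitrary, the theorem follows. □

### 5.4. Proof of Theorem 3.3

Let $t=(1\pm\sqrt{\rho_n})^2$ be the relevant edge. We apply Lemma 5.3 with

$$Y=\Lambda-tI,\qquad B=0,\qquad Z=U^T(\widehat R-S)U,\qquad\ell=n^{-2/3+1/100},\qquad g=n^{-2/3-1/100}.$$

By Lemma 5.1(b) and (c), w.h.p. $|\lambda_j-t|\le\ell$ and all other eigenvalues are at distance at least $g$ from $\lambda_j$. By (3)–(5), for small $\varepsilon>0$, w.h.p.

$$\|T^{-1/2}ZT^{-1/2}\|\le n^\varepsilon\big((n\ell)^{-1/4}+(n\ell)^{-1}\big)\le n^{-1/12}.$$

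Lemma 5.3(c) now gives $|u_j-\hat u_j|_\pm\le Cn^{-1/12+1/50}$ w.h.p. □

### 5.5. Proof of Theorem 4.1

Take $\delta_n=n^{-1/2}$. Draw $\xi$ from the probability density $(1\vee\rho)\varrho$, and then draw $k$ as in (C4). If $\mathcal K_n$ is empty, choose $k$ arbitrarily. The M–P densities with ratio $\rho_n$ converge uniformly to $\varrho$ on compact subsets of $(\lambda_-,\lambda_+)$. So the laws of $k$ and $j$ differ by $o(1)$ in total variation.

Apply Theorem 3.2 and Theorem 3.1(ii) for each $\xi$, and use dominated convergence. By (1), $\varrho(\xi)\,d\xi=2\sin^2\theta\,d\theta/(\pi\xi)$, which gives the stated formula. The last assertion follows from Theorem 3.1(ii). □

## Appendix: Proof of Lemma 5.2

**Integration by parts.** We use an exact second-order form of the cumulant expansion of Khorunzhy, Khoruzhenko and Pastur (1996). Let $x=x_{11}$, and suppose that $\mathrm Eh(x)=0$ and $\mathrm Eh(x)^2<\infty$. For every smooth $F$ with polynomially bounded derivatives, Taylor's formula at 0 for $F$ and $F'$ gives

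$$\mathrm E\,h(x)F(x)=\mathrm E[xh(x)]\;\mathrm EF'(x)+\int F''(t)\psi_h(t)\,dt,\tag{23}$$

where

$$\psi_h(t)=\mathrm E\Big[\big(h(x)(x-t)-\mathrm E[xh(x)]\big)\big(\mathbf 1\{0<t<x\}-\mathbf 1\{x<t<0\}\big)\Big].$$

By (C1), $\int|t|^m|\psi_h(t)|\,dt<\infty$ for every $m$.

In $\mathbb R^p\oplus\mathbb R^n$, let $e_i$ and $e_j'$ be the coordinate vectors of the two summands, and let $\bar e=n^{-1/2}\sum_je_j'$. For a unit vector $w\in\mathbb R^n$, let $\nabla_{i,w}$ be the derivative with respect to $X/\sqrt n$ in the direction $e_iw^T$. Then

$$\nabla_{i,w}\,\mathcal G=-\mathcal G(e_iw^T+we_i^T)\mathcal G.\tag{24}$$

Apply (23) with $h(x)=x^2-1$ to each entry in row $i$. This gives

$$\mathrm E\,d_iF=\frac1n\bigg(\mathrm Ex^3\cdot\mathrm E\nabla_{i,\bar e}F+\frac1n\sum_{j=1}^n\int\mathrm E\Big[\nabla_{i,e_j'}^2F\big|_{x_{ij}=t}\Big]\psi_h(t)\,dt\bigg).\tag{25}$$

We apply these identities at most four times, so at most four entries of $X$ are replaced by nonrandom values $t$. The bound $\|\mathcal G\|\le C/\eta$ holds for every $X$. Hence the range $|t|>n^\varepsilon$ is negligible, as is the complement of any event of overwhelming probability.

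For $|t|\le n^\varepsilon$, the replacements change at most eight entries of $\mathcal G^{-1}$, each by $\prec n^{-1/2+\varepsilon}$. By the resolvent identity, Lemma 5.1(a) remains valid with error $n^\varepsilon\Psi$. Since $\varepsilon$ is arbitrary, we may use the following bounds inside all expectations. For $q,q'$ among the vectors $e_i$, $e_j'$ and $\bar e$,

$$q^T\mathcal Gq'\prec1,\qquad q^T\mathcal Gq'\prec\Psi\quad\text{if }q\ne q'.\tag{26}$$

**Parts (a) and (b).** In (a), the terms whose four indices are all equal contribute $\prec n^{-1}\le\Psi^2$. In (b), the diagonal terms are $\sum_id_i^2(G_1)_{ii}(G_2)_{ii}$. Since $\sum_id_i^2$ has mean $\rho_n\nu$ and variance $O(1/n)$, Lemma 5.1(a) shows that they give the stated main term, with an $L^1$ error $\prec\Psi$.

It remains to bound the other terms in (a), and the second moment of the off-diagonal sum in (b), by $\Psi^2$. Both are sums of expressions $\mathrm E\,d_{i_1}d_{i_2}d_{i_3}d_{i_4}F$. Suppressing the spectral parameters, we have

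$$F=G_{i_1i_2}G_{i_2i_3}G_{i_3i_4}G_{i_4i_1}\quad(\text{indices not all equal})$$

or

$$F=G_{i_1i_2}G_{i_2i_1}G_{i_3i_4}G_{i_4i_3}\quad(i_1\ne i_2,\ i_3\ne i_4).$$

In both cases, each index value is an endpoint of at least two off-diagonal factors.

Call a value *single* if it occurs exactly once among $i_1,\dots,i_4$. There are $O(n^{s+(4-s)/2})$ quadruples with $s$ single values. Apply (25) to each single value. These values belong to different rows, so no other factor $d_i$ is affected. This produces a factor $n^{-s}$, and the remaining factors $d_i$ contribute $\prec n^{-(4-s)/2}$. It therefore suffices to show that the resulting derivatives of $F$ are $\prec\Psi^2$, on average over the column indices in (25).

Each single value $i$ carries either one derivative with $w_i=\bar e$ or two derivatives with $w_i=e_{j_i}'$. The choices in which two of the indices $j_i$ coincide make up a fraction $O(1/n)=O(\Psi^2)$, and for them the first bound in (26) suffices. Assume now that the $j_i$ are distinct.

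By (24), a differentiated factor $G_{ii'}$ with $i\ne i'$ is a signed sum of products

$$(e_i^T\mathcal Gq_1)(q_1'^T\mathcal Gq_2)\cdots(q_m'^T\mathcal Ge_{i'}),$$

in which each pair $\{q_t,q_t'\}$ equals $\{e_l,w_l\}$ for some single value $l$. By (26), such a product is $\prec\Psi$ unless these pairs form a walk from $e_i$ to $e_{i'}$. Different pairs can meet only at $\bar e$. So a walk requires that $i$ and $i'$ are both single, and that both $\nabla_{i,\bar e}$ and $\nabla_{i',\bar e}$ act on this factor.

If some value is not single, two off-diagonal factors at that value therefore remain $\prec\Psi$. If all four values are single, there are four off-diagonal factors. Each exceptional factor uses two of the at most four first-order derivatives, so again at least two factors remain $\prec\Psi$. This proves (a) and (b).

**Part (c).** Under (C2), ordinary integration by parts gives $\mathrm E\phi(x)=\mathrm E\,x\phi(x)=0$. We have

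$$\operatorname{tr}(G_1\Phi\,\underline G(z_2)\Phi^T)=\sum_{i,j,i',j'}\phi(x_{ij})\phi(x_{i'j'})\,(G_1)_{i'i}\,\underline G(z_2)_{jj'}.$$

Each of the $pn$ terms with $(i,j)=(i',j')$ has expectation $\prec1$, because $\mathrm E\phi(x)^4<\infty$. For each other term, apply (23) with $h=\phi$ to both entries. Only the second-derivative terms survive, and each gives a factor $n^{-1}$. By (24) and (26), each of these $O(n^4)$ terms has expectation $\prec n^{-2}$. This proves (c). □
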